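\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Piecewise-concave approximation of quadratics:\\ the optimal number of pieces is a spacelike volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended reverse-convex programming replaces nonlinear terms by maxima of concave functions, at the price of one constraint per piece. The least number of pieces that achieves accuracy $\epsilon$ is determined here, with its exact leading constant, for every quadratic form on every convex body. If the form has $k$ positive eigenvalues, this number is asymptotic to $\delta_k\V\epsilon^{-k/2}$, where $\delta_k$ is the ball-covering constant of $\R^k$ and $\V$ is the supremum of the volumes of the spacelike sheets in the body, measured by the form itself. For the bilinear term $x^Ty$ on $K\times L$, the number $\V$ is the geometric mean of the volumes of $K$ and $L$. The customary difference-of-convex construction is optimal for this term only when $L$ is a translate of a positive definite image of $K$, and may lose a factor that is exponential in $k$. The optimal pieces are built along the normal spaces of a weighted maximal submanifold.
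\end{abstract}

\section{Introduction}

Consider the following replacement of a quadratic constraint by concave (``reverse-convex'') ones:
$$
q(z)-t\le 0\qquad\approx\qquad p_i(z)-t\le 0,\quad i=1,\dots,n_p .
$$
Here $z$ ranges over a convex body $\X\subset\R^n$, and $q(z)=z^TQz$, where the symmetric matrix $Q$ has exactly $k\ge1$ positive eigenvalues. The other eigenvalues may be negative or zero. Affine terms are left out because they can be absorbed into the $p_i$.

\begin{definition}[Optimal number of pieces]
For $\epsilon>0$, the number $N(q,\X,\epsilon)$ is the least $n_p$ for which there are concave functions $p_i:\X\to\R$ with
\begin{equation}\label{eq:approx}
q(z)-\epsilon\le\max_{i=1,\dots,n_p}p_i(z)\le q(z),\qquad\forall z\in\X .
\end{equation}
\end{definition}

The maximum in (\ref{eq:approx}) is a piecewise-concave function in the sense of Zangwill \cite{Zangwill}. The extended reverse-convex programming (RCP) method of Bunin \cite{Bunin} substitutes such functions for the univariate and bilinear terms of a factorable problem and then enumerates active sets, so that its cost grows quickly with $n_p$. In \cite{Bunin,Bunin2}, the pieces for a quadratic come from a difference-of-convex (D.~C.) splitting $q=q_+-q_-$ into positive semidefinite forms, with $q_+$ replaced by a maximum of affine functions. Up to sign, the same device underlies the approximation algorithms of Vavasis \cite{Vavasis} and Del Pia \cite{DelPia}, and it shows that $O(\epsilon^{-k/2})$ pieces suffice. The effect of the choice of decomposition on cutting-plane approximations has been studied by Pirani \cite{Pirani}. The pieces obtained in this way differ from one another only by affine functions. It is therefore natural to ask how many pieces are needed when their shapes are free, and whether the freedom saves anything.

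Exact leading constants are known for two neighboring problems. Schneider \cite{Schneider} and Gruber \cite{Gruber} found them for the approximation of smooth convex bodies by polytopes, which corresponds to a positive definite $Q$. For saddles in two variables, optimal approximation by affine functions on triangles is treated in \cite{ARW,BHH}. In both problems the count is the integral of a local density. The present problem is not local, since one concave piece can follow a saddle from one side of the domain to the other. Its answer involves a global invariant.

\begin{definition}[Sheets and spacelike volume]
A \emph{sheet} is an embedded $k$-dimensional $C^1$ submanifold $\Gamma\subset\R^n$, not necessarily closed or connected, such that $q$ is positive definite on every tangent space and $q(s-s')>0$ for all distinct $s,s'\in\Gamma$. Its volume in the Riemannian metric induced by $q$ is denoted by $\vol_q\Gamma$. The \emph{spacelike volume} of $\X$ is
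$$
\V(q,\X)=\sup\{\vol_q\Gamma:\ \Gamma\subseteq\X\text{ is a sheet}\}.
$$
\end{definition}

Flat sheets show that $\V>0$. In coordinates that diagonalize $q$ with entries $\pm1$ and $0$, a sheet projects injectively onto the $k$ positive coordinates without losing volume, and so $\V<\infty$.

Let $\cov(S)$ be the least number of closed unit balls that cover $S\subset\R^k$. It is classical \cite{KT} that there is a constant $\delta_k$ such that
\begin{equation}\label{eq:cov}
\lim_{R\to\infty}R^{-k}\cov(RS)=\delta_k|S|
\end{equation}
for every bounded Jordan measurable set $S$ of positive volume $|S|$. This constant is the least density of a covering of $\R^k$ by unit balls, divided by the volume of one ball. In particular, $\delta_1=1/2$ and $\delta_2=2/\sqrt{27}$ \cite{Kershner}.

\begin{theorem}[Optimal number of concave pieces]\label{thm:main}
For every quadratic form $q$ with $k\ge 1$ positive eigenvalues and every convex body $\X$,
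$$
\lim_{\epsilon\to0}\ \epsilon^{k/2}\,N(q,\X,\epsilon)=\delta_k\,\V(q,\X).
$$
\end{theorem}

In words:
\begin{quote}
\emph{To leading order, approximating a quadratic on the whole domain takes no more concave pieces than approximating it on the hardest $k$-dimensional sheet in the domain.}
\end{quote}
This is a min--max theorem of the same kind as that of Mirsky \cite{Mirsky}, which equates the fewest antichains covering a partial order with the size of its longest chain. Sheets play the part of chains, and the sets on which single pieces are accurate play the part of antichains. For $k\ge2$ there is no underlying order, and the proof uses an elliptic system in its place.

The lower bound is proven in Section 2. Section 3 constructs pieces from any smooth sheet whose normal spaces sweep out $\X$ without spreading apart, and Section 4 shows that a sheet with this property, up to an arbitrarily small error, always exists. Section 5 evaluates the constant in several cases. For convex bodies $K,L\subset\R^k$, the result is
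\begin{equation}\label{eq:bilinear}
N(x^Ty,\,K\times L,\,\epsilon)\sim\delta_k\sqrt{|K|\,|L|}\;\epsilon^{-k/2},
\end{equation}
and the domains on which a D.~C. splitting attains (\ref{eq:bilinear}) are characterized. Section 6 discusses the limits of the result.

The following conventions are used:
\begin{itemize}
\item A convex body is a compact convex set with nonempty interior.
\item Angle brackets always denote the indefinite product $\ip{z}{z'}=z^TQz'$. The word ``normal'' and the symbol $\perp$ refer to this product.
\item The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute value of an entry.
\item The symbols $\nabla$, $\nabla^2$, and $D$ denote the ordinary gradient, Hessian, and Jacobian. Subscripts on the maps $g$, $\varphi$, $G$, and $h$ denote partial derivatives.
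\end{itemize}

\section{The Lower Bound}

Given a concave $p\le q$ on $\X$, the closure of $\{z\in\X:p(z)\ge q(z)-\epsilon\}$ will be called the \emph{contact set} of $p$. The first lemma restricts its shape. The two-point case is the midpoint argument familiar from mixed-integer convex representability \cite{LVZ}.

\begin{lemma}[Spread of a contact set]\label{lem:spread}
If $z_1,\dots,z_m$ lie in one contact set and $\lambda_1,\dots,\lambda_m\ge0$ sum to $1$, then
\begin{equation}\label{eq:spread}
\frac12\sum_{i,j}\lambda_i\lambda_j\,q(z_i-z_j)\le\epsilon .
\end{equation}
In particular, $q(z_1-z_2)\le4\epsilon$.
\end{lemma}
\begin{proof}
By continuity, it may be assumed that $p(z_i)\ge q(z_i)-\epsilon$ for all $i$. With $\bar z=\sum_i\lambda_iz_i$,
$$
\sum_i\lambda_iq(z_i)-\epsilon\le\sum_i\lambda_ip(z_i)\le p(\bar z)\le q(\bar z),
$$
and $\sum_i\lambda_iq(z_i)-q(\bar z)$ is the left-hand side of (\ref{eq:spread}).
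\end{proof}

\begin{lemma}[Nearly isometric patches]\label{lem:patch}
Let $\Gamma$ be a sheet and $0<V<\vol_q\Gamma$. There are finitely many sets $S_j\subset\R^k$, each a finite union of closed cubes, and continuous maps $\psi_j:S_j\to\Gamma$ with pairwise disjoint images, such that $\sum_j|S_j|>V$ and
\begin{equation}\label{eq:expand}
q(\psi_j(a)-\psi_j(b))\ge|a-b|^2,\qquad\forall a,b\in S_j .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $(1+2\eta)^kV<\vol_q\Gamma$. Around any point, $\Gamma$ has a $C^1$ parametrization $\psi$ with $q(D\psi(0)a)=(1+\eta)^2|a|^2$. On a small open ball about $0$, this map satisfies (\ref{eq:expand}) and has volume element at most $(1+2\eta)^k$. Countably many such charts $\psi_j(B_j)$ cover $\Gamma$. By inner regularity, there are finitely many disjoint compact sets $\Gamma_j\subset\psi_j(B_j)$ whose total volume exceeds $(1+2\eta)^kV$. Let $S_j\subset B_j$ be a finite union of cubes covering $\psi_j^{-1}(\Gamma_j)$, with the cubes so small that the images remain disjoint.
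\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
$\displaystyle\liminf_{\epsilon\to0}\epsilon^{k/2}N(q,\X,\epsilon)\ge\delta_k\V(q,\X)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:patch} to a sheet $\Gamma\subseteq\X$. By compactness, $q(s-s')$ has a positive lower bound when $s$ and $s'$ lie in different patches. For small $\epsilon$, Lemma \ref{lem:spread} therefore shows that a contact set $Z$ meets at most one patch $\psi_j(S_j)$.

Let $r$ be the radius of the smallest ball that contains the compact set $\psi_j^{-1}(Z)$. Its center is a convex combination $\sum_i\lambda_ia_i$ of points of this set that lie on the bounding sphere. By (\ref{eq:expand}) and (\ref{eq:spread}),
$$
r^2=\frac12\sum_{i,i'}\lambda_i\lambda_{i'}|a_i-a_{i'}|^2\le\epsilon .
$$
The contact sets of the pieces in (\ref{eq:approx}) cover $\X$, so $N(q,\X,\epsilon)\ge\sum_j\cov(\epsilon^{-1/2}S_j)$. By (\ref{eq:cov}), the lower limit is at least $\delta_kV$, and $V$ may be taken arbitrarily close to $\V(q,\X)$.
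\end{proof}

The same bound holds for arbitrary concave constraints in the variables $(z,t)$. Suppose that, over $\X$, these define a set lying between the epigraphs of $q$ and of $q-\epsilon$. For $\epsilon'>\epsilon$, every point $(z,q(z)-\epsilon')$ violates some constraint. The points that violate a given constraint form a convex set below the graph of $q$. Hence the corresponding $z$ satisfy (\ref{eq:spread}) with $\epsilon'$ in place of $\epsilon$, which is all that the proof requires.

\section{Construction of the Pieces}

A D.~C. splitting with $q_+$ of rank $k$ produces pieces that touch $q$ along parallel affine subspaces. The construction below departs from this in two steps. The subspaces are first allowed to turn, following the normal spaces of a curved sheet. They are then bent slightly, so that they remain efficiently spaced as they move away from the sheet.

\subsection{Reduction to a Nonsingular Form}\label{sec:reduce}

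After a linear change of variables, $z=(u,v,w)$ and $q=|u|^2-|v|^2$, with $u\in\R^k$ and $v\in\R^l$. Let $\pi$ delete the coordinates $w$. Composing pieces with $\pi$ gives $N(q,\X,\epsilon)\le N(q,\pi\X,\epsilon)$.

One also has $\V(q,\pi\X)\le\V(q,\X)$. Indeed, $\inte(\pi\X)=\pi(\inte\X)$, so near each point of this set $\pi$ has a right inverse with constant $w$ and values in $\X$. Since $\X$ is convex, a partition of unity combines these into one smooth right inverse with values in $\X$. A sheet in $\pi\X$, shrunk slightly toward an interior point, then lifts to a sheet in $\X$ of the same volume.

It thus suffices to prove the upper bound for nonsingular forms. If $l=0$, then $\V=|\X|$, and the tangent planes at the centers of a covering by balls of radius $\sqrt\epsilon$ give the bound. A translation changes $q$ only by an affine function. The following may therefore be assumed until the end of Section 4:
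$$
z=(u,v)\in\R^k\times\R^l,\quad l\ge1,\qquad q(z)=|u|^2-|v|^2,\qquad 0\in\inte\X .
$$

\subsection{Bent Pieces}

Let $T$ be a $k$-dimensional subspace on which $q$ is positive definite. Then $\R^n=T\oplus T^\perp$, and $q$ is negative definite on $T^\perp$. Both subspaces are given the norm $|\cdot|_q=|q(\cdot)|^{1/2}$. Up to signs, the function defined next is the Fitzpatrick function of a monotone set \cite{Fitzpatrick}.

\begin{lemma}[A concave piece along a bent subspace]\label{lem:piece}
Let $s\in\R^n$, and let $c:T^\perp\to T$ have Lipschitz constant $\kappa<1$. The function
\begin{equation}\label{eq:piece}
p(z)=\inf\big\{2\ip{z}{\zeta}-q(\zeta):\ \zeta=s+c(\nu')+\nu',\ \nu'\in T^\perp\big\}
\end{equation}
is finite and concave on $\R^n$. For $z=s+\xi+\nu$ with $\xi\in T$ and $\nu\in T^\perp$,
$$
0\le q(z)-p(z)\le\frac{|\xi-c(\nu)|_q^2}{1-\kappa^2}.
$$
\end{lemma}
\begin{proof}
The function $p$ is an infimum of affine functions, and
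$$
q(z)-p(z)=\sup_\zeta q(z-\zeta)=\sup_{\nu'}\big(|\xi-c(\nu')|_q^2-|\nu-\nu'|_q^2\big).
$$
Taking $\nu'=\nu$ gives the lower estimate. With $d=|\xi-c(\nu)|_q$, the supremum is at most $\max_{x\ge0}[(d+\kappa x)^2-x^2]=d^2/(1-\kappa^2)$.
\end{proof}

\subsection{Moving Coverings}

The cross-section of a thin bundle of normal spaces is approximately a parallelepiped, whose shape changes along the bundle. Each shape has an efficient covering by balls, but Lemma \ref{lem:piece} requires the centers to move in a Lipschitz manner. The next lemma shows that this costs nothing to leading order. The parallelepiped is cut into blocks that switch coverings at different moments, and a few spare balls cover the blocks that are switching. The staggering is borrowed from the shifting technique for covering problems \cite{HM}.

\begin{lemma}[Efficient coverings with Lipschitz centers]\label{lem:moving}
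Let $\M$ be a compact set of $k\times k$ matrices with $|\det M|\le\Theta$ for all $M\in\M$, and let $\eta>0$. For every sufficiently large $R$, there are at most $(\delta_k\Theta+\eta)R^k$ Lipschitz maps $c_i:\R^{k\times k}\to\R^k$ such that, for every $M\in\M$, the unit balls centered at the points $c_i(M)$ cover $M[0,R]^k$.
\end{lemma}
\begin{proof}
For $M_0\in\M$, a small parallel body $S$ of $M_0[0,1]^k$ satisfies $\delta_k|S|<\delta_k\Theta+\eta/2$ and contains $M[0,1]^k$ for all $M$ near $M_0$. By compactness and (\ref{eq:cov}), there are constants $\beta,C>0$ such that the following hold for all large $R'$:
\begin{enumerate}[(a)]
\item For any subset of $\M$ of diameter less than $\beta$ in $\|\cdot\|_{\max}$, a single family of $\lfloor(\delta_k\Theta+\eta/2)R'^k\rfloor$ unit balls covers $M[0,R']^k$ for all $M$ in the subset.
\item A single family of at most $CR'^k$ unit balls covers $M[0,R']^k$ for all $M\in\M$.
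\end{enumerate}
Fix an integer $m_0$ such that $m=m_0^k$ satisfies $k^2C/m\le\eta/2$. Put $R'=R/m_0$ and divide $[0,R]^k$ into blocks $b_j+[0,R']^k$, $j=1,\dots,m$. Define
$$
\mathcal I_j=\Big\{x\in\R:\ \operatorname{dist}\big(x,\ \beta(\mathbb Z+j/m)\big)\le\frac{\beta}{3m}\Big\}.
$$
Different sets $\mathcal I_j$ are at distance at least $\beta/(3m)$ from each other. So are different components of $\R\setminus\mathcal I_j$, and each of these components has length less than $\beta$.

\emph{Regular centers.} Fix $j$ and consider those $M\in\M$ that have no entry in $\mathcal I_j$. Classify them by the components of $\R\setminus\mathcal I_j$ that contain their entries. There are finitely many classes, at positive distance from each other, and (a) applies to each. Send $M$ to $Mb_j$ plus the $i^{\rm th}$ center of the family for its class. For each $i$, this is a Lipschitz map on the matrices considered.

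\emph{Spare centers.} Fix one of the $k^2$ positions in a matrix. If the entry of $M\in\M$ in this position lies in some $\mathcal I_j$, then $j$ is unique. Send $M$ to $Mb_j$ plus the $i^{\rm th}$ center of the family in (b). For each $i$, this map is Lipschitz where defined, because the sets $\mathcal I_j$ are separated.

Extend all of these maps, coordinate by coordinate, to Lipschitz maps on $\R^{k\times k}$. The image under $M$ of block $j$ is covered by regular balls if no entry of $M$ lies in $\mathcal I_j$, and by spare balls otherwise. The number of maps is at most
$$
m(\delta_k\Theta+\eta/2)R'^k+k^2CR'^k\le(\delta_k\Theta+\eta)R^k .
$$
\end{proof}

\subsection{An Approximation Algorithm Based on a Sheet}

Let $g:\R^k\to\R^l$ be smooth with $\|Dg\|<1$ everywhere. Its graph is a sheet, with parametrization and metric
$$
\varphi(u)=(u,g(u)),\qquad\gamma(u)=I_k-Dg(u)^TDg(u).
$$
For $z\in\R^n$, put $\Phi_z(u)=\frac12q(\varphi(u)-z)$. Then
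\begin{equation}\label{eq:Phi}
\nabla\Phi_z=-\big[\ip{z-\varphi}{\varphi_i}\big]_i,\qquad
\nabla^2\Phi_z=\gamma-\big[\ip{z-\varphi}{\varphi_{ij}}\big]_{ij}.
\end{equation}
The construction rests on the following assumption:
\begin{enumerate}
\item[A1.] There are a compact set $F\subset\R^k$ and a number $J>0$ such that, for every $z\in\X$, some $u\in F$ satisfies $\nabla\Phi_z(u)=0$ and $|\det\nabla^2\Phi_z(u)|\le J\det\gamma(u)$.
\end{enumerate}
Thus every point of $\X$ is reached by a normal space, and the nearby normal spaces spread by a factor of at most $J$ in cross-sectional volume. For a vector $\nu$ normal to the graph at $\varphi(u)$, define
$$
M(u,\nu)=\gamma(u)^{-1/2}\Big(\gamma(u)-\big[\ip{\nu}{\varphi_{ij}(u)}\big]_{ij}\Big).
$$

\begin{algorithm}[Concave pieces from a sheet]\label{alg}\hfill

\noindent{\bf Input}: $g$, $F$, and $J$ satisfying A1, a tolerance $\eta>0$, and a small scale $r>0$.

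\noindent{\bf Output}: a finite family of concave functions $p\le q$.
\begin{enumerate}
\item (Coverings) Let $F_1$ be the closed unit neighborhood of $F$. Let $\Lambda$ bound $\|M(u,\nu)\|_{\max}$ whenever $u\in F_1$ and $\nu$ is the normal component of $z-\varphi(u)$ for some $z\in\X$. Let $\Theta(u)$ be the least multiple of $\eta$ that is at least $J\sqrt{\det\gamma(u)}+\eta$. For each of the finitely many values $\Theta$ taken on $F_1$, apply Lemma \ref{lem:moving} to
$$
\M_\Theta=\{M:\ \|M\|_{\max}\le\Lambda,\ |\det M|\le\Theta\},
$$
with one common $R$. Denote the resulting maps by $c^\Theta_i$. This step does not depend on $r$.
\item (Discretization) Tile $\R^k$ by cubes $u_0+r[0,R]^k$ and keep those that meet $F$.
\item (Pieces) For each cube kept, let $T$ be the tangent space at $s=\varphi(u_0)$, and let $E=D\varphi(u_0)\gamma(u_0)^{-1/2}$, which is an isometry from $\R^k$ onto $T$. For each $i$, output the function (\ref{eq:piece}) with
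$$
c(\nu)=r\,E\,c_i^{\Theta(u_0)}\big(M(u_0,\nu)\big).
$$
\end{enumerate}
\end{algorithm}

\begin{theorem}[Upper bound from a sheet]\label{thm:upper}
Under Assumption A1,
$$
\limsup_{\epsilon\to0}\epsilon^{k/2}N(q,\X,\epsilon)\le\delta_kJ\int_F\sqrt{\det\gamma(u)}\,du .
$$
\end{theorem}
\begin{proof}
Fix $\eta$ and run Algorithm \ref{alg} with $r\to0$. For small $r$, all cubes kept lie in $F_1$. By compactness, the constants implied by $O(\cdot)$ below are independent of the cube and of $z\in\X$. Since $M(u_0,\nu)$ is affine in $\nu$, the maps $c$ of Step 3 have Lipschitz constants $\kappa=O(r)$. Lemma \ref{lem:piece} therefore applies, and all pieces are concave and at most $q$.

Let $z\in\X$ and take $u$ from A1. Write $u=u_0+ra$, with $a\in[0,R]^k$, in one of the cubes kept. Decompose $z=\varphi(u_0)+E\tau+\nu$ with $\tau\in\R^k$ and $\nu\in T^\perp$, and abbreviate $\gamma_0=\gamma(u_0)$ and $M=M(u_0,\nu)$. By (\ref{eq:Phi}), $\nabla\Phi_z(u_0)=-\gamma_0^{1/2}\tau$, and Taylor's formula gives
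$$
0=\nabla\Phi_z(u)=-\gamma_0^{1/2}\tau+r\nabla^2\Phi_z(u_0)a+O(r^2).
$$
Hence $\tau=O(r)$. By (\ref{eq:Phi}) again, $\nabla^2\Phi_z(u_0)=\gamma_0^{1/2}M+O(r)$. It follows that
\begin{equation}\label{eq:tau}
\tau=rMa+O(r^2),\qquad M=\gamma(u)^{-1/2}\nabla^2\Phi_z(u)+O(r).
\end{equation}
The second relation and A1 give $|\det M|\le J\sqrt{\det\gamma_0}+O(r)\le\Theta(u_0)$ for small $r$. Thus $M\in\M_{\Theta(u_0)}$, and $|Ma-c_i^{\Theta(u_0)}(M)|\le1$ for some $i$. For the corresponding piece, the first relation in (\ref{eq:tau}) gives $|E\tau-c(\nu)|_q\le r+O(r^2)$. By Lemma \ref{lem:piece},
$$
q(z)-p(z)\le r^2(1+C_1r),
$$
with $C_1$ independent of $z$ and $r$. Defining $r$ by $r^2(1+C_1r)=\epsilon$ yields (\ref{eq:approx}), and $r\sim\sqrt\epsilon$.

The number of pieces, multiplied by $r^k$, is at most
$$
\sum_{\text{cubes kept}}\Big(\delta_kJ\sqrt{\det\gamma(u_0)}+(2\delta_k+1)\eta\Big)(rR)^k .
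$$
As $F$ is compact, this sum converges to $\delta_kJ\int_F\sqrt{\det\gamma}\,du+(2\delta_k+1)\eta|F|$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Existence of a Suitable Sheet}

It remains to satisfy A1 with $J$ close to $1$ and with $\varphi(F)$ almost contained in $\X$. The obvious candidate is a sheet of largest volume in $\X$, but this would call for the regularity theory of a free boundary problem in higher codimension. The boundary is therefore replaced by a convex penalty $W$, and a critical point of the weighted volume $\int e^{-W}d\vol_q$ is sought instead.

\subsection{The Penalty Function}

\begin{lemma}[A convex penalty that is quadratic at infinity]\label{lem:penalty}
For every $\eta>0$, there is a smooth $W:\R^n\to[0,\infty)$ with positive definite Hessian everywhere such that
\begin{enumerate}[(i)]
\item $W\le\eta$ on $\X$, and $W>k+\eta$ outside $\inte((1+\eta)\X)$;
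\item $W(z)=\frac\alpha2|z|^2-b$ for $|z|\ge\rho$, where $\alpha,b,\rho>0$ are constants and $\X\subset\{|z|\le\rho\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Mollify the distance to $(1+\eta/2)\X$ with a symmetric kernel of small support. The result $d$ is smooth and convex, grows linearly, vanishes on $\X$, and is at least the original distance. For small $\alpha$ and large $C$, the function $W^{\rm in}=Cd+\frac\alpha4|z|^2$ satisfies (i). Choose $b$ so that $W^{\rm out}=\frac\alpha2|z|^2-b\le-1$ on $\X$. Take a smooth convex $\vartheta:\R\to\R$ with $\vartheta(x)=|x|$ for $|x|\ge1$, and set
$$
W=\tfrac12\big(W^{\rm in}+W^{\rm out}+\vartheta(W^{\rm in}-W^{\rm out})\big).
$$
Then $W\ge W^{\rm in}$, with equality on $\X$, and $W=W^{\rm out}$ for large $|z|$. The Hessian of $W$ is a convex combination of two positive definite Hessians, plus a positive semidefinite matrix.
\end{proof}

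\subsection{Weighted Maximal Graphs}

Write $W^\sharp=(\nabla_uW,-\nabla_vW)$, so that $\ip{W^\sharp}{\zeta}=\nabla W^T\zeta$. Denote the entries of $\gamma^{-1}$ by $\gamma^{ij}$ and sum over repeated indices. The equation to be solved is
\begin{equation}\label{eq:pde}
\gamma^{ij}g_{ij}=Dg\,\nabla_uW(u,g)+\nabla_vW(u,g).
\end{equation}
Equivalently,
\begin{equation}\label{eq:tangent}
\gamma^{ij}\varphi_{ij}+W^\sharp=D\varphi\,\nabla_uW ,
\end{equation}
so that the left-hand side is tangent to the graph. The mean curvature vector $H$ is the normal component of $\gamma^{ij}\varphi_{ij}$, and thus $H+(W^\sharp)^\perp=0$.

\begin{theorem}[Existence of a weighted maximal graph]\label{thm:exist}
Let $W$ be as in Lemma \ref{lem:penalty}. There is a smooth $g:\R^k\to\R^l$, with $|g|\le\rho$ and $\sup\|Dg\|<1$, that satisfies (\ref{eq:pde}) for $|u|\le3\rho$.
\end{theorem}

The proof has five steps:
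\begin{enumerate}[(i)]
\item The penalty is made periodic in $u$ and joined to a penalty for which $g=0$ is a solution.
\item The height of a periodic solution is bounded.
\item Its slope is bounded away from $1$. This is where the convexity of $W$ enters.
\item Its second derivatives are bounded.
\item A degree argument produces a solution.
\end{enumerate}
The use of Bochner's formula in (iii) follows Li's treatment of the unweighted Dirichlet problem \cite{Li}. Related estimates for optimal transport appear in \cite{Caffarelli2,BLMR}. Step (iv) uses the Bernstein theorem of Ishihara \cite{Ishihara}: in $\R^{k+l}$ with a form of signature $(k,l)$, a connected $k$-dimensional submanifold whose induced metric is positive definite and complete, and whose mean curvature vanishes, is an affine subspace.

\begin{proof}
(i) Choose a smooth periodic $w:\R\to\R$, of period $\Pi>6\rho$, with $w(x)=x^2/2$ for $|x|\le3\rho$ and $w''\ge-1/2$. Such a function is obtained by twice integrating a suitable even periodic function of mean zero. The function $W-\frac\alpha2|z|^2+b$ is supported in $\{|z|\le\rho\}$. Let $\chi$ be the sum of its translates by $\Pi\mathbb Z^k\times\{0\}$, and put
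$$
W^\lambda(u,v)=\alpha\sum_{i=1}^kw(u_i)+\frac\alpha2|v|^2-b+\lambda\chi(u,v),\qquad\lambda\in[0,1].
$$
Then $W^1=W$ for $|u|\le3\rho$. It suffices to solve (\ref{eq:pde}) for $W^1$ on the torus $\mathbb T=\R^k/\Pi\mathbb Z^k$.

On the support of $\chi$, the Hessian of $W^\lambda$ is a convex combination of $\alpha I_n$ and a value of $\nabla^2W$, and so is positive definite. Elsewhere, it is diagonal, with entries at least $-\alpha/2$ in the $u$ variables and equal to $\alpha$ in the $v$ variables. In both cases, $\nabla^2W^\lambda[(e,f),(e,f)]>0$ for all unit vectors $e\in\R^k$ and $f\in\R^l$. By compactness, there is $\sigma_0\in(0,1)$ such that
\begin{equation}\label{eq:null}
\nabla^2W^\lambda(u,v)\big[(e,\sigma f),(\sigma e,f)\big]>0
\end{equation}
for all such $e$ and $f$, all $\sigma\in[\sigma_0,1]$ and $\lambda\in[0,1]$, and all $(u,v)$ with $|v|\le\rho$.

In Steps (ii)--(iv), $g$ is any smooth periodic solution of (\ref{eq:pde}) for some $W^\lambda$, with $\|Dg\|<1$. The superscript $\lambda$ is dropped.

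(ii) Suppose that $|g|$ has a maximum greater than $\rho$, attained at $u_*$, and let $f=g(u_*)/|g(u_*)|$. The scalar function $f^Tg$ is also maximal at $u_*$. There $f^TDg=0$ and $\gamma^{ij}f^Tg_{ij}\le0$, so (\ref{eq:pde}) gives $0\ge f^T\nabla_vW=\alpha|g(u_*)|$, a contradiction. Hence $|g|\le\rho$.

(iii) Let $\grad$, $\Hess$, $\Delta$, and $\Ric$ refer to the Riemannian metric of the graph. Let $A$ be the second fundamental form and $e_1,\dots,e_k$ an orthonormal tangent frame. For a tangent vector $X$, the Gauss equation and the chain rule give
\begin{align*}
\Ric(X,X)&=\ip{H}{A(X,X)}-\sum_iq(A(X,e_i)),\\
\Hess W(X,X)&=\nabla^2W[X,X]+\ip{W^\sharp}{A(X,X)}.
\end{align*}
The form $q$ is negative definite on the normal spaces, and $H+(W^\sharp)^\perp=0$. Therefore
\begin{equation}\label{eq:ric}
(\Ric+\Hess W)(X,X)\ge\nabla^2W[X,X].
\end{equation}

Let $\sigma=\max\|Dg\|$, attained at $u_*$, and suppose that $\sigma\ge\sigma_0$. Choose unit vectors with $Dg(u_*)e=\sigma f$ and $Dg(u_*)^Tf=\sigma e$. Let $\ell$ be the linear function $(u,v)\mapsto f^Tv$, and let $X=\grad\ell=D\varphi\,\gamma^{-1}Dg^Tf$. Then
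$$
q(X)=f^TDg\,\gamma^{-1}Dg^Tf\le\frac{\sigma^2}{1-\sigma^2}
$$
everywhere on the graph, with equality at $u_*$. For the operator $\mathcal L=\Delta-\ip{\grad W}{\grad(\cdot)}$, one has
$$
\mathcal L\ell=\ell(H)-\ell(\grad W)=-\ell(W^\sharp)=f^T\nabla_vW ,
$$
and consequently $\ip{X}{\grad\mathcal L\ell}=\nabla^2W[X,(0,f)]$. The weighted Bochner formula and (\ref{eq:ric}) now yield
$$
\tfrac12\mathcal L\big(q(X)\big)=|\Hess\ell|^2+\ip{X}{\grad\mathcal L\ell}+(\Ric+\Hess W)(X,X)\ge\nabla^2W\big[X,\,X+(0,f)\big].
$$
At the maximum point $u_*$, the left-hand side is nonpositive, while
$$
X=\frac{\sigma}{1-\sigma^2}(e,\sigma f),\qquad X+(0,f)=\frac1{1-\sigma^2}(\sigma e,f).
$$
This contradicts (\ref{eq:null}). Hence $\|Dg\|<\sigma_0$.

(iv) Suppose that there is a sequence of solutions $g$, for any values of $\lambda$, along which $\mu=\max|D^2g|\to\infty$. With $u_*$ a maximum point, put
$$
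G(y)=\mu\big(g(u_*+y/\mu)-g(u_*)\big).
$$
Then $G(0)=0$, $\|DG\|\le\sigma_0$, and $|D^2G|\le1=|D^2G(0)|$. Each component of $G$ solves a scalar linear equation whose coefficient matrix $(I_k-DG^TDG)^{-1}$ is uniformly elliptic and uniformly Lipschitz. The right-hand side is $\mu^{-1}$ times that of (\ref{eq:pde}). By (ii) and periodicity, it tends to zero in the Lipschitz norm.

The interior Schauder estimates \cite[Ch.~6]{GT} give a subsequence that converges in $C^2_{\rm loc}(\R^k)$. The limit satisfies $\gamma^{ij}G_{ij}=0$, with $\gamma$ its own metric, and is smooth by elliptic regularity. Its graph has zero mean curvature, and is complete because $\gamma\succeq(1-\sigma_0^2)I_k$. By Ishihara's theorem, the limit is affine, which contradicts $|D^2G(0)|=1$. Thus all solutions are uniformly bounded in $C^2$, and hence by some constant $C_2$ in $C^{1,1/2}$.

(v) Fix $\sigma_1\in(\sigma_0,1)$ and let
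$$
\mathcal O=\big\{g\in C^{1,1/2}(\mathbb T,\R^l):\ \max\|Dg\|<\sigma_1,\ \|g\|_{C^{1,1/2}}<C_2+1\big\}.
$$
This is a bounded open set containing $0$. For $g\in\overline{\mathcal O}$, with $\gamma$ the metric of $g$, define $h=\mathcal T(\lambda,g)$ by
$$
\gamma^{ij}h_{ij}-Dh\,\nabla_uW^\lambda(u,g)-\alpha h=\lambda\nabla_v\chi(u,g).
$$
These are $l$ uncoupled, uniformly elliptic linear equations on $\mathbb T$, with coefficients bounded in $C^{0,1/2}$ and a strictly negative zeroth-order coefficient. By the maximum principle and Schauder theory, they have a unique solution, which is uniformly bounded in $C^{2,1/2}$. Hence $\mathcal T$ is continuous and compact as a map into $C^{1,1/2}$.

The fixed points of $\mathcal T(\lambda,\cdot)$ solve (\ref{eq:pde}) for $W^\lambda$ and are smooth by elliptic regularity. By (iii) and (iv), none lies on $\partial\mathcal O$. Since $\mathcal T(0,\cdot)=0$, the Leray--Schauder degree of $I-\mathcal T(\lambda,\cdot)$ on $\mathcal O$ equals $1$ for all $\lambda$. In particular, $\mathcal T(1,\cdot)$ has a fixed point.
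\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The last step is a contact-point argument of Alexandrov--Bakelman--Pucci type, as used by Brendle \cite{Brendle} for minimal submanifolds. The unweighted form of the determinant estimate also appears in \cite{Li}.

\begin{proof}
In view of Theorem \ref{thm:lower} and Section \ref{sec:reduce}, only the upper bound for a nonsingular indefinite form is left. Fix $\eta>0$, and take $W$ from Lemma \ref{lem:penalty} and $g$ from Theorem \ref{thm:exist}. It will be shown that A1 holds with $J=e^\eta$ and the compact set
$$
F=\{u:\ W(\varphi(u))\le k+\eta\}.
$$

Let $z=(u^z,v^z)\in\X$. Since $g$ is bounded, $\Phi_z$ attains its minimum over $\R^k$ at some $u$. From $\Phi_z(u)\le\Phi_z(u^z)\le0$, one obtains $|u-u^z|\le|g(u)-v^z|\le2\rho$. Hence $|u|\le3\rho$, and (\ref{eq:tangent}) holds at $s=\varphi(u)$.

At the minimum, $z-s$ is normal to the graph, and the eigenvalues $\mu_1,\dots,\mu_k$ of $\gamma^{-1}\nabla^2\Phi_z(u)$ are real and nonnegative. By (\ref{eq:Phi}), (\ref{eq:tangent}), and the convexity of $W$,
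$$
\sum_i\mu_i=k-\ip{z-s}{\gamma^{ij}\varphi_{ij}}=k+\nabla W(s)^T(z-s)\le k+W(z)-W(s)\le k+\eta-W(s).
$$
Since the sum is nonnegative, $u\in F$. Since $W(s)\ge0$ and $\mu_i\le e^{\mu_i-1}$, it also follows that $\prod_i\mu_i\le e^\eta$. This is A1.

Finally, $\varphi(F)$ lies in the intersection of the graph with $\inte((1+\eta)\X)$, which is a sheet. Theorem \ref{thm:upper} gives
$$
\limsup_{\epsilon\to0}\epsilon^{k/2}N(q,\X,\epsilon)\le\delta_ke^\eta\,\V(q,(1+\eta)\X)=\delta_ke^\eta(1+\eta)^k\,\V(q,\X),
$$
and $\eta$ is arbitrary.
\end{proof}

The pieces constructed are finite and concave on all of $\R^n$. Mollifying them with a symmetric kernel keeps them below $q$ and changes them arbitrarily little on $\X$. Theorem \ref{thm:main} therefore remains true if the pieces must be smooth, as is assumed for the enumeration in \cite{Bunin}.

\section{Illustrative Examples}

The optimum will now be compared with the D.~C. construction. Fix a splitting $q=q_+-q_-$ and write $q_+(z)=|Pz|^2$, where $P$ maps $\R^n$ onto $\R^{k'}$. Since $q\le0$ on $\ker P$, one has $k'\ge k$. The least number of pieces of the form ``affine minus $q_-$'' that satisfy (\ref{eq:approx}) is asymptotic to
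\begin{equation}\label{eq:dc}
\delta_{k'}\,|P\X|\,\epsilon^{-k'/2}.
\end{equation}
Here the upper bound comes from tangent planes, and the lower bound from Theorem \ref{thm:lower} and Section \ref{sec:reduce} applied to $q_+$. A splitting is thus \emph{asymptotically optimal} exactly when $k'=k$ and $|P\X|=\V(q,\X)$.

\begin{example}[One positive eigenvalue]
Let $k=1$, and let $d$ maximize $q$ over $\X-\X$. Then, for every $\epsilon$,
$$
N(q,\X,\epsilon)=\left\lceil\tfrac12\sqrt{q(d)/\epsilon}\,\right\rceil .
$$
The lower bound follows from Lemma \ref{lem:spread} along a segment in $\X$ whose endpoints differ by $d$. For the upper bound, put $Pz=\ip{d}{z}/\sqrt{q(d)}$. This defines a splitting, because $q\le0$ on $d^\perp$. The optimality of $d$ gives $\ip{d}{d'}\le q(d)$ for all $d'\in\X-\X$, so $P\X$ is an interval of length $\sqrt{q(d)}$. Each tangent serves a subinterval of length $2\sqrt\epsilon$.

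For $xy$ on the unit square, the optimum is $\lceil1/(2\sqrt\epsilon)\rceil$. The splitting with $q_+=\frac12(x+y)^2$ used in \cite{Bunin} needs asymptotically $\sqrt2$ times as many pieces.
\end{example}

A well-chosen splitting is thus always optimal for $k=1$. Bilinear forms show that this fails as soon as $k=2$.

\begin{corollary}[Bilinear forms]\label{cor:bilinear}
Let $q(x,y)=x^Ty$ and $\X=K\times L$, with $K,L\subset\R^k$ convex bodies. Then
\begin{enumerate}[(i)]
\item $\V(q,\X)=\sqrt{|K|\,|L|}$, and so (\ref{eq:bilinear}) holds;
\item an asymptotically optimal D.~C. splitting exists if and only if $L$ is a translate of $CK$ for some symmetric positive definite matrix $C$.
\end{enumerate}
\end{corollary}
\begin{proof}
If a matrix $C$ has positive definite symmetric part $S$, then
\begin{equation}\label{eq:det}
\det S\le\det C,
\end{equation}
with equality only for $C=S$. This follows from writing $C=S^{1/2}(I_k+\Omega)S^{1/2}$ with $\Omega$ skew-symmetric.

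(i) The evaluation of $\V$ is the calibration argument of Kim, McCann, and Warren \cite{KMW}. The form $q$ vanishes whenever $x=0$ or $y=0$. A sheet in $\X$ is therefore the graph of an injective $C^1$ map $f$ from an open set $U\subseteq K$ into $L$, and its metric is the symmetric part of $Df$. By (\ref{eq:det}) and the Cauchy--Schwarz inequality, its volume is at most
$$
\int_U\sqrt{\det Df}\le\sqrt{|U|\,|f(U)|}\le\sqrt{|K|\,|L|}.
$$
By the theorems of Brenier \cite{Brenier} and Caffarelli \cite{Caffarelli}, there is a convex $\psi\in C^2(\inte K)$ with $\nabla\psi(\inte K)\subseteq L$ and $\det\nabla^2\psi=|L|/|K|$. The graph of $\nabla\psi$ is a sheet that attains the bound.

(ii) Consider a splitting with $k'=k$. A vector in $\ker P$ with $q=0$ lies in the kernels of both $q_+$ and $q_-$, and hence is zero. So $q$ is negative definite on the $k$-dimensional space $\ker P$. This space must then have the form $\{y=-Cx\}$, where $C$ has positive definite symmetric part $S$. Thus $P(x,y)=P_0(Cx+y)$ for an invertible $P_0$.

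The maximum of $x^Ty$ subject to $Cx+y=\xi$ is $\frac14\xi^TS^{-1}\xi$. Since $q_+\ge q$, it follows that $P_0^TP_0\succeq\frac14S^{-1}$. By (\ref{eq:det}) and the Brunn--Minkowski inequality,
\begin{equation}\label{eq:chain}
|P\X|\ \ge\ \frac{|CK+L|}{2^k\sqrt{\det S}}\ \ge\ \frac{|CK+L|}{2^k\sqrt{\det C}}\ \ge\ \sqrt{|K|\,|L|}.
\end{equation}
Equality in the second step requires $C=S$, and equality in the third requires $L$ to be a translate of $CK$. Conversely, when both conditions hold, the splitting $q_\pm=\frac14(Cx\pm y)^TC^{-1}(Cx\pm y)$ gives equality throughout.
\end{proof}

\begin{example}[A box on which no splitting is optimal]
Let
$$
q=x_1y_1+x_1y_2+x_2y_1-x_2y_2=x^TBy,\qquad\X=[0,1]^4 .
$$
Corollary \ref{cor:bilinear}, with $K=[0,1]^2$ and $L=BK$, gives $N\sim\sqrt{8/27}\;\epsilon^{-1}$. If $CK$ is a translate of $BK$, then the columns of $C$ are those of $B$ up to order and sign. All entries of $C$ are then $\pm1$, so $C$ cannot be symmetric positive definite. No splitting is asymptotically optimal.

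The eigenvalue splitting corresponds to $C=\sqrt2I_2$, for which $CK+L$ is a regular octagon of area $4(1+\sqrt2)$. It exceeds the optimum by the factor $(1+\sqrt2)/2$.
\end{example}

\begin{example}[An exponential gap]
Let $k$ be a multiple of $4$, let $K=[0,1]^k$, and let $L$ be the unit ball. Denote the volume of the unit ball of $\R^j$ by $\omega_j$. For a set $I$ of columns of $C$, let $V_I$ be the volume of the parallelepiped that they span, so that $V_IV_{I^c}\ge\det C$. Keeping one term of Steiner's formula and pairing $I$ with $I^c$ gives
$$
|CK+L|\ge\omega_{k/2}\sum_{\#I=k/2}V_I\ge\omega_{k/2}\binom{k}{k/2}\sqrt{\det C}.
$$
By (\ref{eq:dc}) and (\ref{eq:chain}), every D.~C. splitting exceeds the optimum, as $\epsilon\to0$, by a factor of at least
$$
2^{-k}\binom{k}{k/2}\frac{\omega_{k/2}}{\sqrt{\omega_k}}=2^{-k}\binom{k}{k/2}\binom{k/2}{k/4}^{1/2},
$$
which is of order $2^{k/4}k^{-3/4}$.
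\end{example}

\section{Concluding Remarks}

The number of concave constraints needed to approximate the epigraph of a quadratic has been determined to leading order, for all signatures and all convex bodies. For extended RCP, the result shows that a single product $xy$ is best handled by a correctly scaled D.~C. splitting. When several products are approximated together, pieces of different shapes can do strictly better than any splitting. A change of sign gives the same statements for approximation by a minimum of convex functions.

Theorem \ref{thm:main} concerns approximations in the variables $(z,t)$ alone, and it is asymptotic. No rate of convergence has been obtained. Algorithm \ref{alg} serves as a proof of existence and is not proposed as a numerical method. The constant $\delta_k$ is the one that occurs in polytopal approximation, and its evaluation in higher dimensions is a separate classical problem. The comparisons of Section 5 do not depend on its value.

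Two questions are left open. The first is whether $\V(q,\X)$ can be computed efficiently when $\X$ is a polytope and $k$ is fixed. The second is what replaces $\V$ for a smooth saddle function that is not quadratic. Its Hessian still defines spacelike volumes, but Lemma \ref{lem:piece} uses the fact that $q(z)-q(z-\zeta)$ is affine in $z$, and a new way of building pieces would be needed.

\end{document}
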